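\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[authoryear]{natbib}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{defn}{Definition}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Fwd}{\overrightarrow{\Pi}}
\newcommand{\Rev}{\overleftarrow{\Pi}}

\begin{document}

\title{On the limits of parallel averaging in Metropolis--Hastings\\ with annealed acceptance ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Metropolis--Hastings move between two latent variable models can be improved by annealing, which is sequential, and by averaging acceptance ratios, which is parallel. We determine how far parallel computation can replace annealing. We consider all updates that make at most $N$ adaptive calls to reversible annealing kernels in each of $T$ rounds, and that preserve the target when these kernels are treated as black boxes. We study two equally probable product models with $d$ finite-valued coordinates, joined by a smooth path of thermodynamic length $L$ with ergodic product kernels. If $N=o(\sqrt d)$ and $NT/d\to c$, the best probability of changing model tends to $2\Phi(-L/(2\sqrt c))$. The speed-up is thus exactly linear, and annealed importance sampling is asymptotically optimal for $N=1$. If $N/\sqrt d\to\infty$ and $\log N=o(d)$, the best probability jumps from $0$ to $1$ at $T\sim L\{d/(8\log(N/\sqrt d))\}^{1/2}$. Both limits are attained by averaging within each annealing step. Averaging complete annealing paths, as in Metropolis--Hastings with asymmetric acceptance ratio, needs at least $(1-o(1))L^2d/(2\log N)$ steps when $1\ll\log N\ll d$. The bounds for general updates rest on an identity satisfied by the tree of kernel calls when it is rooted at the output.
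\end{abstract}

{\small Keywords: Annealed importance sampling; Latent variable models; Lower bounds; Markov chain Monte Carlo; Parallel computation; Thermodynamic length.}

\section{Introduction}

Consider a distribution $\pi(\theta,z)\propto f_\theta(z)$, where $z$ is a latent variable and $\theta\in\{0,1\}$ labels two models, or the current and proposed values of a parameter. A Metropolis--Hastings (MH) algorithm for the marginal of $\theta$ needs the ratio of the normalising constants of $f_1$ and $f_0$, which is rarely available. One can change $\theta$ while keeping $z$ fixed, but this move is seldom accepted when the conditional distributions $\pi_0$ and $\pi_1$ of $z$ are far apart. The usual remedy is to introduce a path $\pi_t\propto f_t$, $t\in[0,1]$, and $\pi_t$-reversible kernels $R_t$ which carry $z$ along it. We use the following running example.

\begin{example}[\textbf{Product models}]\label{ex:prod}
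Let $\mathsf S$ be a finite set. Let $t\mapsto p_t$ be a smooth injective path of positive probability vectors on $\mathsf S$, with derivative $\dot p_t\neq0$. Let $M_t$ be an irreducible, aperiodic, $p_t$-reversible transition matrix, also smooth in $t\in[0,1]$. On $\mathsf S^d$ put
\[
f_t=\pi_t=p_t^{\otimes d},\qquad R_t=M_t^{\otimes d}.
\]
The two models are equally probable, so the marginal MH algorithm would change model at every iteration. Let $h_t$ solve the Poisson equation $(I-M_t)h_t=\dot p_t/p_t$ with $p_t(h_t)=0$, and let $V_t(x)$ be the variance of $h_t$ under $M_t(x,\cdot)$. Define
\begin{equation}\label{eq:L}
\sigma_t^2:=p_t(V_t)=\dot p_t\big((I+M_t)h_t\big),\qquad L:=\int_0^1\sigma_t\,{\rm d}t .
\end{equation}
The two expressions for $\sigma_t^2$ agree since both equal $p_t(h_t^2)-p_t((M_th_t)^2)$, which is positive. This is the asymptotic variance of the score $\dot p_t/p_t$ under $M_t$, and $L$ is the thermodynamic length of the path \citep{SC12}. For instance, if $M_t$ draws from $p_t$ with probability $\gamma$ and otherwise stays put, then $L$ is the Fisher--Rao length of the path times $\sqrt{(2-\gamma)/\gamma}$.
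\end{example}

\subsection{Annealing the acceptance ratio}

Fix a schedule $t_1,\dots,t_J$. Let $\Fwd$ be the law of the path $u_0\sim\pi_0$, $u_j\sim R_{t_j}(u_{j-1},\cdot)$, and let $\Rev$ be the law of the path $u_J\sim\pi_1$, $u_{j-1}\sim R_{t_j}(u_j,\cdot)$. The annealed importance sampling (AIS) weight of \citet{N01},
\begin{equation}\label{eq:W}
W(u):=\frac{f_1(u_J)}{f_0(u_0)}\prod_{j=1}^J\frac{f_{t_j}(u_{j-1})}{f_{t_j}(u_j)},
\end{equation}
is a valid acceptance ratio for the move from $(0,u_0)$ to $(1,u_J)$ \citep{N04,KA13}. In Example \ref{ex:prod} it equals ${\rm d}\Rev/{\rm d}\Fwd$. For product targets, order $d$ steps keep $W$ stable \citep{BCJ14}, and the best dense schedule has constant thermodynamic speed \citep{SC12,DAIS}. These steps must be carried out one after the other.

\subsection{Averaging the acceptance ratio}

\citet{ADYC18} showed that $W$ can be replaced with its average over $N$ paths, which can be simulated in parallel. Invariance of $\pi$ is retained by alternating at random between two proposal mechanisms. They call the method MH with asymmetric acceptance ratio (MHAAR); see also \citet{AYDC21}. They compare the effects of $N$ and $J$ numerically, and give a version in which the paths interact through sequential Monte Carlo (SMC). Their aim is to shorten the user's waiting time, and this raises the question studied here: with $N$ processors, how few sequential steps can \emph{any} valid update use?

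The closest results that we know concern particular families of algorithms or different oracles. \citet{SBCD24} compute the variance of the SMC estimator of a normalising constant as a function of $N$ and $J$, assuming independent particles and perfectly mixing kernels. Their formula predicts for SMC the order of magnitude in \eqref{eq:order} below, but does not bound other algorithms. \citet{PZ24} bound the gain from $N$ proposals generated in a single round. \citet{GLYYZ26} bound the number of samples needed to estimate a partition function when exact samples are available at every temperature.

\subsection{Contribution}

In Section \ref{sec:exact} we define exact $(N,T)$-updates. They call the kernels adaptively, at most $N$ times in each of $T$ rounds, and must preserve the target whatever the kernels are. They need not be reversible or of MH type. We prove an identity which all of them satisfy, and deduce a non-asymptotic speed limit that needs no product structure.

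In Section \ref{sec:prod} we find the optimal performance in Example \ref{ex:prod} as $d\to\infty$ with $\log N=o(d)$. Fix $\alpha_0\in(0,1)$, and let $T^*$ be the least number of rounds with which an exact update can change model with probability at least $\alpha_0$ at equilibrium. Then
\begin{equation}\label{eq:order}
T^*\asymp\frac dN+\sqrt{\frac d{\log(2+N/\sqrt d)}} .
\end{equation}
We also obtain the constants, except when $N\asymp\sqrt d$. With $\Phi$ the standard normal distribution function and $2\Phi(-\zeta)=\alpha_0$,
\begin{equation}\label{eq:const}
T^*\sim\frac{L^2d}{4\zeta^2N}\quad\text{if }N\ll\sqrt d,\qquad\quad
T^*\sim L\sqrt{\frac d{8\log(N/\sqrt d)}}\quad\text{if }N\gg\sqrt d .
\end{equation}
In comparison, MHAAR with averaged AIS weights needs at least $(1-o(1))L^2d/(2\log N)$ steps when $N\to\infty$, whatever the schedule. When $N\gg\sqrt d$, its SMC version needs at least $(2-o(1))T^*$ rounds.

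In Section \ref{sec:alg} we attain both limits with an algorithm which uses a product of averages in place of an average of products. Its form follows configurational bias and multiple-try methods \citep{SF92,LLW00} and the linked importance sampling of \citet{N05}. Its weights use the ideas of twisting \citep{HBDD20} and of Schr\"odinger bridges \citep{BHDJ19}. To our knowledge the identity, the bounds for arbitrary exact updates, and the attainment of the constants in \eqref{eq:const} are new. Section \ref{sec:disc} discusses the scope of the results, and three proofs are given in the Appendices.

\section{Exact updates using parallel calls to annealing kernels}\label{sec:exact}

\subsection{Exact updates}

The algorithms above use a latent value in only two ways: they evaluate functions of it, and they pass it to a kernel. Their validity does not depend on the reference measure of the densities $f_t$, on the choice of reversible kernels, or on components of the latent variable which they do not read. We take this as a definition. Fix a finite set $\mathsf Y$ and positive functions $f_t$ on $\mathsf Y$, continuous in $t\in[0,1]$.

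\begin{defn}
An \emph{environment} consists of a finite set $\mathsf Z$, a map $o\colon\mathsf Z\to\mathsf Y$, positive weights $\nu(z)$, and Markov kernels $R_t$ on $\mathsf Z$, measurable in $t$ and reversible with respect to $f_t(o(z))\nu(z)$. Its target is $\pi(\theta,z)\propto f_\theta(o(z))\nu(z)$ on $\{0,1\}\times\mathsf Z$.

An \emph{$(N,T)$-update} receives $(\theta,z)$ and runs for $T$ rounds. In each round it makes at most $N$ calls. A call names a value of $t$ and a latent value $u$, either the input or one obtained in an earlier round, and returns a fresh draw from $R_t(u,\cdot)$. The update then outputs $(\theta',z')$, where $z'$ is one of the latent values it holds. All its choices are measurable functions of $\theta$, of the images under $o$ of the values it holds, and of an independent random seed.

The update is \emph{exact} if it leaves the target invariant in every environment.
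\end{defn}

\begin{rem}
The class contains the annealed update of \citet{N04}, and its averaged and SMC versions \citep[Algorithm 4 and Appendix D]{ADYC18}. It allows adaptive schedules, resampling and delayed rejection. A composition of exact updates is exact, with the rounds added up, so our bounds also apply to several consecutive iterations.
\end{rem}

Performance is measured in a \emph{reference environment}, in which $\mathsf Z=\mathsf Y$, $o$ is the identity and $\nu\equiv1$. The update may be tuned with full knowledge of this environment. Unless stated otherwise, $R_t$ denotes its kernels, and $\P$ and $\E$ refer to one run in it with $(\theta,z)\sim\pi$. The \emph{switching probability} is
\[
\alpha:=\P(\theta'\neq\theta)=2\P(\mathcal A),\qquad\mathcal A:=\{\theta=0,\theta'=1\},
\]
where the second equality follows from invariance. It is twice the Dirichlet form of the function $\theta$.

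\subsection{Rooting the calls at the output}

The calls of a run form a tree rooted at the input, with one new vertex per call. A call at $y$ with parameter $t$ which returns $y'$ is an \emph{edge} $e=(t,y,y')$ with \emph{tail} $(t,y)$. We write $R(e):=R_t(y,y')$ and $\bar e:=(t,y',y)$. Let $\tau$ be the list of all edges. Let $e_j=(t_j,u_{j-1},u_j)$, $j=1,\dots,k$, be the \emph{path} in the tree from the input to the output, so that $0\le k\le T$. Let $\bar\tau$ be obtained from $\tau$ by replacing each $e_j$ with $\bar e_j$. This is the same tree, rooted at the output.

Let $K_t$ be Markov kernels on $\mathsf Y$, measurable in $t$, with $K(e)=0$ whenever $R(e)=0$. Since the calls can be revealed one at a time,
\begin{equation}\label{eq:fwd}
\E\Big[\prod_{e\in\tau}\frac{K(e)}{R(e)}\,\Big|\,\theta,z\Big]=1 .
\end{equation}
Exactness forces the same identity at the other end of the path.

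\begin{thm}\label{thm:root}
For every exact update and all such kernels $K_t$, reversible or not,
\[
\E\Big[\prod_{e\in\bar\tau}\frac{K(e)}{R(e)}\,\Big|\,\theta',z'\Big]=1 .
\]
\end{thm}

The proof is in Appendix \ref{app:root}. For a bounded measurable function $F$ of an edge, put $RF(t,y):=\sum_{y'}R_t(y,y')F(t,y,y')$. We regard this as a function of an edge through its tail, and call $F$ \emph{centred} if $RF=0$. Write
\[
\Sigma(F):=\sum_{e\in\tau}F(e),\qquad\bar\Sigma(F):=\sum_{e\in\bar\tau}F(e),\qquad
\Delta(F):=\Sigma(F)-\bar\Sigma(F)=\sum_{j=1}^k\{F(e_j)-F(\bar e_j)\}.
\]

\begin{cor}\label{cor:wald}
For an exact $(N,T)$-update the following hold.
\begin{enumerate}
\item[(a)] If $F\ge0$, then $\E\Sigma(F)$ and $\E\bar\Sigma(F)$ are at most $NT\sup RF$.
\item[(b)] If $F$ is centred, then $\E\Sigma(F)^2$ and $\E\bar\Sigma(F)^2$ are at most $NT\sup R(F^2)$.
\item[(c)] $\E[\exp\Sigma(F-\log Re^F)\mid\theta]=\E[\exp\bar\Sigma(F-\log Re^F)\mid\theta']=1$.
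\item[(d)] Let $F$ be centred, $\omega\ge0$ and $s_\omega^2:=\sup R\{(|F|-\omega)_+^2\}$. There is a centred $F_\omega$ with
\[
|F_\omega|\le\omega+s_\omega,\qquad R(F_\omega^2)\le R(F^2),\qquad
\|\Delta(F)-\Delta(F_\omega)\|_{L^2(\P)}\le2s_\omega\sqrt{NT}.
\]
\end{enumerate}
\end{cor}

\begin{proof}
We treat $\bar\Sigma$ using Theorem \ref{thm:root}; for $\Sigma$ use \eqref{eq:fwd}. For centred $F$ and small $|\lambda|$, take $K(e)=R(e)(1+\lambda F(e))$. The polynomial $\lambda\mapsto\E\prod_{e\in\bar\tau}(1+\lambda F(e))$ is then constant. Its coefficients of degree one and two give $\E\bar\Sigma(F)=0$ and $\E\bar\Sigma(F)^2=\E\bar\Sigma(F^2)$. The first identity applied to $F-RF$ gives (a), and the second then gives (b). For (c) take $K(e)$ proportional to $R(e)\exp F(e)$. For (d), clip $F$ to $[-\omega,\omega]$ and subtract the $R$-mean of the result, which is at most $s_\omega$ in modulus. The difference $F-F_\omega$ is centred with second moment at most $s_\omega^2$, so (b) applies to it.
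\end{proof}

\subsection{A speed limit for contractive kernels}

If $(I+R_t)g_t=\Psi$ for a fixed function $\Psi$, then the centred function $\xi(t,y,y'):=g_t(y')-R_tg_t(y)$ satisfies
\begin{equation}\label{eq:LZ}
\xi(e)-\xi(\bar e)=\Psi(y')-\Psi(y).
\end{equation}
Hence $\Delta(\xi)=\Psi(z')-\Psi(z)$, whichever values of $t$ the update uses. This is a version of the forward--backward martingale decomposition of \citet{LZ88}, with Theorem \ref{thm:root} in the role of time reversal.

\begin{prop}\label{prop:speed}
Let $\mathsf Y$ carry a metric. Suppose that ${\rm Lip}(R_tg)\le\rho\,{\rm Lip}(g)$ for all $t,g$ and some $\rho<1$. Suppose also that $\log R_te^{\lambda g}\le\lambda R_tg+\lambda^2v/2$ for all $t$, all real $\lambda$ and all $1$-Lipschitz $g$. Then, for every exact $(N,T)$-update and every $1$-Lipschitz $\Psi$,
\[
\|\Psi(z')-\Psi(z)\|_{L^2(\P)}\le\frac{\sqrt v}{1-\rho}\,\min\Big\{2\sqrt{NT},\;T\big(8+\sqrt{8\log_+(N/T)}\big)\Big\}.
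\]
\end{prop}

\begin{proof}
By contraction, $I+R_t$ is invertible and ${\rm Lip}(g_t)\le1/(1-\rho)$. So $\xi$ is sub-Gaussian with variance proxy $v':=v/(1-\rho)^2$, and Corollary \ref{cor:wald}(b) gives the first bound. This implies the second if $N\le T$. If $N>T$, take $\omega^2=2v'\log(N/T)$. Then
\[
s_\omega^2\le\int_0^\infty4x\,e^{-(\omega^2+x^2)/(2v')}\,{\rm d}x=4v'T/N .
\]
Corollary \ref{cor:wald}(d) bounds the norm by $2T(\omega+s_\omega)+2s_\omega\sqrt{NT}\le2T\omega+8T\sqrt{v'}$.
\end{proof}

Suppose that $v=O(d)$, that $\rho$ is fixed, and that a change of model moves $\Psi$ by order $d$. A switching probability bounded away from zero then requires both $NT\gtrsim d$ and $T\sqrt{\log(2+N/T)}\gtrsim\sqrt d$. These two constraints are the source of the two terms in \eqref{eq:order}.

\section{Optimal parallel speed-up for product models}\label{sec:prod}

\subsection{Main result}

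From now on the reference environment is that of Example \ref{ex:prod}, the path $(p_t,M_t)$ is fixed, and $d\to\infty$. Let $\alpha^*(N,T)$ be the supremum of $\alpha$ over all exact $(N,T)$-updates.

\begin{thm}\label{thm:main}
Let $N=N_d\ge1$, $T=T_d$ and $c\in(0,\infty)$.
\begin{enumerate}
\item If $N=o(\sqrt d)$ and $NT/d\to c$, then
\[
\alpha^*(N,T)\to2\Phi\Big(-\frac L{2\sqrt c}\Big).
\]
\item If $\ell:=\log(N/\sqrt d)\to\infty$, $\ell=o(d)$ and $T\sqrt{8\ell/d}\to c$, then $\alpha^*(N,T)\to0$ for $c<L$, and $\alpha^*(N,T)\to1$ for $c>L$.
\end{enumerate}
\end{thm}

The upper bounds on $\alpha^*$ are proved in Section \ref{sec:upper} and the lower bounds in Section \ref{sec:alg}.

\begin{cor}
If $\log N=o(d)$, then \eqref{eq:order} and \eqref{eq:const} hold.
\end{cor}

\begin{proof}
Since $\alpha^*$ is non-decreasing in both arguments, \eqref{eq:const} is immediate. By passing to subsequences, it remains to show that $T^*\asymp\sqrt d$ when $N\asymp\sqrt d$. Put $x:=T^*/\sqrt d$. If $x\to\infty$, then by \eqref{eq:const} the smaller number $\lceil\sqrt{d/x}\rceil$ of processors needs only $O(\sqrt{dx})=o(T^*)$ rounds. If $x\to0$, the larger number $\lceil\sqrt d/x\rceil$ needs order $\sqrt{d/\log(1/x)}\gg T^*$ rounds. Both contradict monotonicity in $N$.
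\end{proof}

A smooth change of the parameter $t$ alters neither $L$ nor the class of updates, so we assume in the proofs that $\sigma_t\equiv L$. Constants implied by $O(\cdot)$ depend only on the path and on $c$. We write $\hat p_y$ for the empirical distribution of the coordinates of $y\in\mathsf S^d$, $|\cdot|$ for the Euclidean norm, and $\|q\|_t^2:=\sum_xq(x)^2/p_t(x)$. By compactness there is $\rho<1$ such that $\|qM_t\|_t\le\rho\|q\|_t$ for all $t$ and all $q$ of total mass zero. We put $\rho_1:=(1+\rho)/2$.

\subsection{Upper bounds on the switching probability}\label{sec:upper}

To obtain sharp constants we need a version of \eqref{eq:LZ} in which $\Psi$ measures thermodynamic length. Suppose that $\log N=o(d)$, and put $\varepsilon:=\{\log(Nd)/d\}^{1/4}\to0$. Call $(t,y)$ \emph{central} if $|\hat p_y-p_t|\le\varepsilon$.

\begin{lem}\label{lem:xi}
There are a function $\Psi$ on $\mathsf S^d$, a centred edge function $\xi$, and a set of edges called \emph{regular}, such that the following hold uniformly in $(t,y)$.
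\begin{enumerate}
\item[(a)] If $(t,y)$ is central, then $\Psi(y)=d\{tL+O(\varepsilon)\}$ and, for $|\lambda|\le1$,
\[
\log Re^{\lambda\xi}(t,y)=\tfrac12d\lambda^2\{1+O(\varepsilon+|\lambda|)\}.
\]
Otherwise $\xi(t,y,\cdot)=0$. In particular $R(\xi^2)=O(d)$.
\item[(b)] A call at $(t,y)$ produces an irregular edge with probability $o(1/(Nd))$.
\item[(c)] If $e=(t,y,y')$ and $\bar e$ are both regular, then $(t,y)$ and $(t,y')$ are central and \eqref{eq:LZ} holds.
\end{enumerate}
\end{lem}

The proof is in Appendix \ref{app:xi}.

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:main}]
Take any sequence of exact $(N,T)$-updates. Let $\mathcal G$ be the event that all edges of $\tau$ and $\bar\tau$ are regular and that $(\theta,z)$ and $(\theta',z')$ are central. The input and the output both have law $\pi$, and $T=O(d)$. Chebyshev's inequality, Lemma \ref{lem:xi}(b) and Corollary \ref{cor:wald}(a) therefore give $\P(\mathcal G)\to1$. By Lemma \ref{lem:xi}(a) and (c),
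\begin{equation}\label{eq:shift}
\Delta(\xi)=\Psi(z')-\Psi(z)=Ld+o(d)\qquad\text{on }\mathcal A\cap\mathcal G .
\end{equation}

\emph{Part 1.} Put $n:=NT$ and $s:=L/\sqrt c$. Let $n_0$ and $\bar n_0$ count the edges with a central tail in $\tau$ and in $\bar\tau$. With $G$ an independent standard normal variable, define
\[
X:=\frac{\Sigma(\xi)}{\sqrt{nd}}+G\sqrt{1-n_0/n},\qquad
\bar X:=\frac{\bar\Sigma(\xi)}{\sqrt{nd}}+G\sqrt{1-\bar n_0/n}.
\]
Fix $\lambda\in\mathbb R$ and take $F=\lambda\xi/\sqrt{nd}$. By Lemma \ref{lem:xi}(a), $\bar\Sigma(\log Re^F)=\lambda^2\bar n_0/(2n)+o(1)$ uniformly over runs. Corollary \ref{cor:wald}(c) then gives $\E[e^{\lambda\bar X}\mid\theta'=1]\to e^{\lambda^2/2}$. Hence $\bar X$ is asymptotically standard normal given $\theta'=1$. In the same way $X$ is asymptotically standard normal given $\theta=0$.

On $\mathcal G$ both ends of every path edge are central, so $n_0=\bar n_0$. By \eqref{eq:shift}, $X-\bar X=s+o(1)$ on $\mathcal A\cap\mathcal G$. It follows that
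\[
\P(\mathcal A)\le\P\{\theta=0,\,X\ge s/2-o(1)\}+\P\{\theta'=1,\,\bar X\le-s/2+o(1)\}+o(1)=\Phi(-s/2)+o(1).
\]
Since $\alpha=2\P(\mathcal A)$, this is the required bound.

\emph{Part 2.} Put $\lambda:=\sqrt{2\ell/d}\to0$. By Lemma \ref{lem:xi}(a), $\log Re^{\pm\lambda\xi}\le\Lambda$ for a constant $\Lambda=\ell+o(\ell)$. Take $\omega:=(\Lambda+\ell)/\lambda\sim\sqrt{2d\ell}$ in Corollary \ref{cor:wald}(d). Since $x_+^2\le2e^{\lambda x}/\lambda^2$,
\[
s_\omega^2\le4\lambda^{-2}e^{\Lambda-\lambda\omega}=\frac{2d}\ell\,e^{-\ell},\qquad
s_\omega^2NT\le\frac{2d^{3/2}T}\ell=o(d^2).
\]
Together with \eqref{eq:shift}, this shows that on $\mathcal A$, outside an event of probability $o(1)$,
\begin{equation}\label{eq:two}
\sum_{j=1}^k\xi_\omega(e_j)-\sum_{j=1}^k\xi_\omega(\bar e_j)=Ld+o(d).
\end{equation}
Each sum is at most $T(\omega+s_\omega)=cd/2+o(d)$ in modulus. If $c<L$ then \eqref{eq:two} is impossible for large $d$, and so $\P(\mathcal A)\to0$.
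\end{proof}

\subsection{Sub-optimality of MHAAR}

Consider Algorithm 4 of \citet{ADYC18} with a proposal that always flips $\theta$. We count any initial and final applications of $R_0$ and $R_1$ as part of the schedule $t_1,\dots,t_J$. Its first mechanism averages the weights of $N$ paths from the current state, and its second mechanism is in detailed balance with the first. Its switching probability is therefore
\begin{equation}\label{eq:mhaar}
\frac12\,\E\min\Big\{1,\frac1N\sum_{i=1}^NW(u^{(i)})\Big\}+\frac12\,\E\min\Big\{1,\frac1N\sum_{i=1}^N\frac1{W(\bar u^{(i)})}\Big\},
\end{equation}
where each $u^{(i)}$ has law $\Fwd$ and each $\bar u^{(i)}$ has law $\Rev$.

Call an update \emph{one-sided} if there is a schedule such that, for every set $H$ of paths,
\[
\P(\mathcal A\cap\{\text{the path lies in }H\})\le\Fwd(H)+\Rev(H).
\]
Both Algorithm 4 and its SMC version are one-sided. Under their second mechanism the path is drawn from $\Fwd$. Under their first it is accepted with probability at most the estimator $\hat C$ of the ratio of normalising constants, and $\E[\hat C\,\mathbb I\{\text{selected path}\in H\}]=\Rev(H)$. This is the unbiasedness of unnormalised importance sampling and particle estimates \citep{DM04}.

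\begin{thm}\label{thm:mhaar}
In Example \ref{ex:prod} the following hold.
\begin{enumerate}
\item Let $N\to\infty$, $\log N=o(d)$ and $J\le cd/\log N$ with $0<c<L^2/2$. Then \eqref{eq:mhaar} tends to $0$ for every choice of schedules.
\item Under the assumptions of Theorem \ref{thm:main}(2) with $c<2L$, the switching probability of any one-sided exact $(N,T)$-update tends to $0$.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Part 1.} By symmetry it suffices to treat the first expectation in \eqref{eq:mhaar}. As in \citet{CD18}, we split according to whether some path falls in a set $H$. This bounds the expectation by $N\Fwd(H)+\Rev(H^c)$. Choose $L'\in(\sqrt{2c},L)$, and let
\[
H:=\Big\{\sum_j\xi(e_j)\ge L'd\Big\}\cup\{\text{some $e_j$ is irregular}\}\cup\{(0,u_0)\text{ is not central}\}.
\]
The last two sets have $\Fwd$-probability $o(1/N)$, by Lemma \ref{lem:xi}(b) and Hoeffding's inequality. For the first, Chernoff's bound with $\lambda=L'\log N/(cd)$ and Lemma \ref{lem:xi}(a) give $N^{-L'^2/(2c)+o(1)}=o(1/N)$.

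Under $\Rev$, the martingale $\sum_j\xi(\bar e_j)$ has variance $O(Jd)=o(d^2)$. So, with probability tending to one, this sum is $o(d)$, all the $\bar e_j$ are regular, and $(1,u_J)$ is central. If such a path avoids the last two sets in $H$, then Lemma \ref{lem:xi} gives $\sum_j\xi(e_j)=Ld+o(d)$, and the path lies in the first. Hence $\Rev(H^c)\to0$.

\emph{Part 2.} Fix $0<\eta<L-c/2$. The first sum in \eqref{eq:two} is a martingale under $\Fwd$ and the second is a martingale under $\Rev$, each with variance $O(Td)=o(d^2)$. The set of paths on which both exceed $\eta d$ in modulus thus has probability $o(1)$ under both laws. On all other paths the left side of \eqref{eq:two} is at most $(c/2+\eta)d+o(d)$. Hence $\P(\mathcal A)\to0$.
\end{proof}

\begin{example}[\textbf{Example \ref{ex:prod}, ctd}]
With $N\sim d^a$ processors and $a>1/2$, the optimal number of rounds is asymptotic to $L\sqrt{d/\{(8a-4)\log d\}}$. Averaging complete paths needs at least $(1-o(1))L^2d/(2a\log d)$ steps. If the kernels refresh each coordinate with a small fixed probability $\gamma$, the leading constant grows as $\gamma^{-1/2}$ in the first case and as $\gamma^{-1}$ in the second.
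\end{example}

\section{Annealed MH with stagewise averaging}\label{sec:alg}

\subsection{The algorithm}

Fix a schedule $t_1,\dots,t_J$ and integers $m,\bar m\ge1$. Fix also weights $a_j,b_j\colon\mathsf Y^2\to[0,\infty)$ such that $a_j(y',y)>0$ if and only if $b_j(y,y')>0$. The algorithm generates a path $u_0,\dots,u_J$ together with companions $u_j^{(2)},\dots,u_j^{(m)}$ and $\bar u_j^{(2)},\dots,\bar u_j^{(\bar m)}$ at each stage $j$. Write $\mathfrak u$ for all these variables, and define
\begin{align*}
B_j&:=\frac1m\Big\{b_j(u_{j-1},u_j)+\sum_{i=2}^mb_j(u_{j-1},u_j^{(i)})\Big\},&
A_j&:=\frac1{\bar m}\Big\{a_j(u_j,u_{j-1})+\sum_{i=2}^{\bar m}a_j(u_j,\bar u_j^{(i)})\Big\}.
\end{align*}
With $W$ as in \eqref{eq:W}, the acceptance ratio is
\[
r(\mathfrak u):=W(u)\prod_{j=1}^J\frac{a_j(u_j,u_{j-1})}{b_j(u_{j-1},u_j)}\,\frac{B_j}{A_j}.
\]
In a general environment all functions are evaluated through $o$.

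\begin{algo}[\textbf{Stagewise averaging}]\label{alg}
The input is $(\theta,z)$.
\begin{itemize}
\item If $\theta=0$, set $u_0=z$. For $j=1,\dots,J$:
\begin{enumerate}
\item Draw $m$ candidates from $R_{t_j}(u_{j-1},\cdot)$, and select $u_j$ among them with probability proportional to $b_j(u_{j-1},\cdot)$. The others, in order, are the $u_j^{(i)}$.
\item Draw the $\bar m-1$ companions $\bar u_j^{(i)}$ from $R_{t_j}(u_j,\cdot)$.
\end{enumerate}
Output $(1,u_J)$ with probability $\min\{1,r(\mathfrak u)\}$.
\item If $\theta=1$, set $u_J=z$. For $j=J,\dots,1$:
\begin{enumerate}
\item Draw $\bar m$ candidates from $R_{t_j}(u_j,\cdot)$, and select $u_{j-1}$ among them with probability proportional to $a_j(u_j,\cdot)$. The others, in order, are the $\bar u_j^{(i)}$.
\item Draw the $m-1$ companions $u_j^{(i)}$ from $R_{t_j}(u_{j-1},\cdot)$.
\end{enumerate}
Output $(0,u_0)$ with probability $\min\{1,1/r(\mathfrak u)\}$.
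\end{itemize}
On rejection, or if all candidates at some stage have weight zero, output $(\theta,z)$.
\end{algo}

\begin{prop}\label{prop:alg}
Algorithm \ref{alg} is an exact $(m+\bar m-1,J+1)$-update. In Example \ref{ex:prod}, suppose that $\mu_0,\dots,\mu_J$ are distributions on $\mathsf Y$ and that, for each $j$,
\begin{equation}\label{eq:coupling}
\Gamma_j(y,y')=\mu_{j-1}(y)R_{t_j}(y,y')b_j(y,y')=\mu_j(y')R_{t_j}(y',y)a_j(y',y)
\end{equation}
is a coupling of $\mu_{j-1}$ and $\mu_j$. Then
\begin{equation}\label{eq:acc}
\alpha=\E_\Gamma\min\Big\{\frac{\pi_0(u_0)}{\mu_0(u_0)\prod_jB_j},\;\frac{\pi_1(u_J)}{\mu_J(u_J)\prod_jA_j}\Big\}.
\end{equation}
Under $\E_\Gamma$ the path is the Markov chain with $(u_{j-1},u_j)\sim\Gamma_j$. Given the path, the companions are independent, with $u_j^{(i)}\sim R_{t_j}(u_{j-1},\cdot)$ and $\bar u_j^{(i)}\sim R_{t_j}(u_j,\cdot)$.
\end{prop}

\begin{proof}
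Step 2 of one stage can share a round with step 1 of the next, which gives the numbers of calls and rounds. Let $C(\mathfrak u)$ be the product of the transition probabilities of the companions. Summing over the position of each selected candidate, the two branches generate $\mathfrak u$ with probabilities
\[
Q_1(\mathfrak u)=C(\mathfrak u)\prod_jR_{t_j}(u_{j-1},u_j)\frac{b_j(u_{j-1},u_j)}{B_j},\qquad
Q_2(\mathfrak u)=C(\mathfrak u)\prod_jR_{t_j}(u_j,u_{j-1})\frac{a_j(u_j,u_{j-1})}{A_j}.
\]
In any environment, reversibility gives $\pi(1,u_J)Q_2(\mathfrak u)=r(\mathfrak u)\pi(0,u_0)Q_1(\mathfrak u)$, because the factors $\nu$ telescope. The flow through $\mathfrak u$ is thus $\min\{\pi(0,u_0)Q_1(\mathfrak u),\pi(1,u_J)Q_2(\mathfrak u)\}$ in both directions, and detailed balance holds. In Example \ref{ex:prod} this gives $\alpha=\sum_{\mathfrak u}\min\{\pi_0(u_0)Q_1(\mathfrak u),\pi_1(u_J)Q_2(\mathfrak u)\}$. Finally, the probability of $\mathfrak u$ under $\E_\Gamma$ is $\mu_0(u_0)Q_1(\mathfrak u)\prod_jB_j=\mu_J(u_J)Q_2(\mathfrak u)\prod_jA_j$.
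\end{proof}

\subsection{Linear speed-up: selection in one direction}

For $N=o(\sqrt d)$ an asymmetric choice is optimal. We select among $N$ candidates when moving from $0$ to $1$, and follow a plain annealing path when moving back. For $N=1$ the weights cancel and we recover the update of \citet{N04}.

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}(1)]
Take $m=N$, $\bar m=1$, $J=T-1$ and $t_j=j/J$. Put $s:=L/\sqrt c$ and $\kappa^2:=dL^2/J^2$. Then $\kappa\to0$ and $J\kappa^2/N\to s^2$. Define $q_J:=p_1$, $q_{j-1}:=q_jM_{t_j}$, $k_j:=q_j/p_{t_j}$ and $\mu_j:=q_j^{\otimes d}$. By reversibility, \eqref{eq:coupling} holds with
\[
a_j\equiv1,\qquad b_j(y,y')=\prod_{i=1}^d\frac{k_j(y'_i)}{M_{t_j}k_j(y_i)} .
\]

We first expand $k_j$. The measures $\tilde q_j:=p_{t_j}(1+h_{t_j}/J)$ have total mass one, and the Poisson equation gives
\[
\tilde q_jM_{t_j}=\tilde q_j-\dot p_{t_j}/J=\tilde q_{j-1}+O(J^{-2}).
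\]
Consecutive norms $\|\cdot\|_{t_j}$ differ by a factor $1+O(1/J)$. For large $J$ we therefore have $\|q_{j-1}-\tilde q_{j-1}\|_{t_{j-1}}\le\rho_1\|q_j-\tilde q_j\|_{t_j}+O(J^{-2})$. Since $q_J-\tilde q_J=O(1/J)$,
\begin{equation}\label{eq:k}
k_j=1+J^{-1}\{h_{t_j}+O(J^{-1}+\rho_1^{J-j})\},\qquad0\le j\le J .
\end{equation}
In particular the $\chi^2$-divergence of $\mu_0$ from $\pi_0$ is $O(\kappa^2)$, so $\pi_0(u_0)/\mu_0(u_0)\to1$ in probability under $\E_\Gamma$.

Now condition on $u_0$ and the first $j-1$ stages. Let $w:=b_j(u_{j-1},Y)$ with $Y\sim R_{t_j}(u_{j-1},\cdot)$. This variable has mean one; write $\chi_j$ for its variance. Since $w$ is a product of independent factors, \eqref{eq:k} gives
\[
\chi_j=\frac d{J^2}\big\{\hat p_{u_{j-1}}(V_{t_j})+O(J^{-1}+\rho_1^{J-j}+\kappa^2)\big\}.
\]
The coordinates of $u_{j-1}$ are independent with law $p_{t_j}+O(1/J)$, and $p_t(V_t)=L^2$. Hence $\sum_j\chi_j/N\to s^2$ in mean.

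Moreover $\log w$ is a sum of $d$ independent terms of size $O(1/J)$ with means $O(J^{-2})$. Hoeffding's inequality gives $\E|w-1|^3=O(\kappa^3)$. By the Marcinkiewicz--Zygmund inequality, the average $B$ of $N$ independent copies of $w$ satisfies $\E|B-1|^3=O(\kappa^3N^{-3/2})=O(J^{-3/2})$.

Under $\E_\Gamma$ the first term of $B_j$ is size-biased. By symmetry, the conditional expectation of a function $g(B_j)$ is then $\E[Bg(B)]$. For $x\ge0$, each of
\[
x\log x-(x-1)-\tfrac12(x-1)^2,\qquad x\log^2x-(x-1)^2,\qquad x|\log x|^3
\]
is $O(|x-1|^3)$. So, up to errors $O(J^{-3/2})$, the variable $\log B_j$ has conditional mean $\chi_j/(2N)$ and conditional variance $\chi_j/N$, and its conditional third absolute moment is $O(J^{-3/2})$. The variances sum to $s^2+o_\P(1)$ and the third moments sum to $o(1)$. The martingale central limit theorem \citep[Corollary 3.1]{HH80} shows that $\sum_j\log B_j$ converges in law to $X\sim\mathcal N(s^2/2,s^2)$. By \eqref{eq:acc},
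\[
\alpha\to\E\min\{1,e^{-X}\}=2\Phi(-s/2).\qedhere
\]
\end{proof}

\subsection{Minimal number of rounds: selection in both directions}

For $N\gg\sqrt d$, Theorem \ref{thm:mhaar}(2) shows that we must select in both directions. We start from product couplings which share the cost of selection equally between the two. Their weights are typically of the right size, but all $J$ stages must succeed, so we need a uniform bound. The next lemma, proved in Appendix \ref{app:flow}, lets us restrict the couplings to typical sets while keeping consecutive marginals consistent.

Recall that the maximal correlation of a distribution $\gamma$ with positive marginals $P,P'$ is the second singular value of the matrix $\gamma(y,y')/\sqrt{P(y)P'(y')}$. It bounds the correlation of any function of $y$ with any function of $y'$, and it is the same for $\gamma^{\otimes d}$ as for $\gamma$.

\begin{lem}\label{lem:flow}
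For $\varrho<1$ there is $\eta>0$ with the following property. Let $\gamma$ be a distribution on $\mathsf Y^2$ with positive marginals $P,P'$ and maximal correlation at most $\varrho$. Let $G,G'\subset\mathsf Y$. Suppose that $P(G)$, $P'(G')$, $\gamma(G'\mid y)$ for $y\in G$, and $\gamma(G\mid y')$ for $y'\in G'$ are all at least $1-\eta$. Then $P(\cdot\mid G)$ and $P'(\cdot\mid G')$ have a coupling $\Gamma\le4\gamma/(1-\varrho)$.
\end{lem}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}(2)]
Let $c>L$. Take $m=\bar m=\lfloor N/2\rfloor$, $J=T-1$ and $t_j=(j-\frac12)/J$. Then $J\to\infty$, $J=o(\sqrt d)$ and $dL^2/(8J^2)\sim(L/c)^2\ell$.

\emph{One coordinate.} For $t=t_j$ we look for functions $\beta^-,\beta^+$ on $\mathsf S$ such that
\[
\gamma_j(x,x'):=p_t(x)M_t(x,x')e^{\beta^-(x)+\beta^+(x')}
\]
has marginals $p_{(j-1)/J}$ and $p_{j/J}$. Consider the map from pairs with $p_t(\beta^-)=p_t(\beta^+)$ to the two marginals, which have equal mass. Both spaces have dimension $2|\mathsf S|-1$. In terms of densities with respect to $p_t$, the derivative at zero is
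\[
(\beta^-,\beta^+)\mapsto(\beta^-+M_t\beta^+,\;\beta^++M_t\beta^-).
\]
It is injective, because $M_t^2$ fixes only the constants. The inverse function theorem, applied uniformly on the compact set of values of $t$, and the Poisson equation give a solution
\[
\beta^\pm=\pm h_t/(2J)+O(J^{-2}).
\]
By continuity, $\gamma_j$ has maximal correlation at most $\rho_1$ for large $J$. The conditional law of $x'$ given $x$ has density $e^{\beta^+(x')}/M_te^{\beta^+}(x)$ with respect to $M_t(x,\cdot)$. The $\gamma_j$-mean of the logarithm of this density is an average of relative entropies of exponential tilts. A second order expansion shows that it equals
\begin{equation}\label{eq:KL}
p_{j/J}(\beta^+)-p_{(j-1)/J}(\log M_te^{\beta^+})=\frac{p_t(V_t)}{8J^2}+O(J^{-3})=\frac{L^2}{8J^2}+O(J^{-3}).
\end{equation}

\emph{Restriction to typical sets.} Put
\[
G_j:=\{y:\|\hat p_y-p_{j/J}\|_{j/J}\le\ell^{1/4}/\sqrt d\},\qquad\mu_j:=\pi_{j/J}(\cdot\mid G_j).
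\]
Chebyshev's inequality gives $\pi_{j/J}(G_j)=1-O(\ell^{-1/2})$. Let $y\in G_{j-1}$ and draw $y'$ from $\gamma_j^{\otimes d}(\cdot\mid y)$. By the bound on the maximal correlation, the mean of $\hat p_{y'}$ lies within $\rho_1\ell^{1/4}/\sqrt d$ of $p_{j/J}$ in the norm $\|\cdot\|_{j/J}$. Its variance is $O(1/d)$. Hence $y'\in G_j$ with probability $1-O(\ell^{-1/2})$, and the same holds in the other direction. Lemma \ref{lem:flow} provides a coupling $\Gamma_j\le4\gamma_j^{\otimes d}/(1-\rho_1)$ of $\mu_{j-1}$ and $\mu_j$. Define $a_j$ and $b_j$ by \eqref{eq:coupling} on the support of $\Gamma_j$, and as zero elsewhere.

\emph{Size of the weights.} On $G_{j-1}$ we have $\mu_{j-1}\ge\pi_{(j-1)/J}$. So, on the support of $\Gamma_j$, \eqref{eq:KL} gives
\begin{align*}
\log b_j(y,y')&\le O(1)+d\{\hat p_{y'}(\beta^+)-\hat p_y(\log M_{t_j}e^{\beta^+})\}\\
&=\frac{dL^2}{8J^2}+O\Big(1+\frac d{J^3}+\frac{\ell^{1/4}\sqrt d}J\Big)=(L/c)^2\ell+o(\ell).
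\end{align*}
The same bound holds for $a_j$. All weights are thus at most a number $K\ge1$ with $Ke^{-\ell}\to0$. Since $J=o(\sqrt d)$ and $N=\sqrt d\,e^\ell$, we have $JK/m\to0$.

Given the path, the $B_j$ are independent, with means $1+O(K/m)$ and variances at most $K/m$. The first two moments of $\prod_jB_j$ therefore tend to one, and so do those of $\prod_jA_j$. Finally $\pi_0(u_0)/\mu_0(u_0)=\pi_0(G_0)\to1$, and likewise at the other end. By \eqref{eq:acc}, $\alpha\to1$.
\end{proof}

\section{Discussion}\label{sec:disc}

For product models, the parallel gain sought by \citet{ADYC18} can be made much larger than averaging complete paths allows. It is linear in $N$ up to order $\sqrt d$ processors, and grows only as the square root of a logarithm afterwards. The same length $L$ governs both regimes. Its square fixes the total number of calls in the first, and $L$ itself fixes the number of rounds in the second. Selection in one direction loses nothing in the first regime, whereas one-sided updates lose at least a factor of two in the second.

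Three restrictions should be kept in mind. First, the bounds express the cost of being valid for all kernels. In Example \ref{ex:prod}, $O(\log d)$ calls to $R_1$ already give an approximate draw from $\pi_1$, and an algorithm which relies on this is not covered. Second, the state of the chain contains one latent value. Methods such as parallel tempering, which keep a population of latent values between iterations, lie outside the class. Third, only kernel calls are counted. Algorithm \ref{alg} is valid for any weights, but the optimal ones are computed from the model, and those for large $N$ come from an existence argument.

We have not found the limit of $\alpha^*$ when $N$ and $T$ are both of order $\sqrt d$. It would also be useful to know whether Proposition \ref{prop:speed} can be attained for dependent coordinates, with weights learned from pilot runs.

\appendix

\section{Proof of the identity for exact updates}\label{app:root}

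We construct environments in which reversible kernels imitate the arbitrary kernels $K_t$, and write down invariance at a single state.

\begin{proof}[Proof of Theorem \ref{thm:root}]
A \emph{transcript} records $\theta$, the tree of calls with their parameters, the observed value in $\mathsf Y$ at each vertex, $\theta'$, and the output vertex. Given the seed, it is determined by $\theta$ and the observed values. So each seed is compatible with a bounded number of transcripts, and this set does not depend on the environment. Fix $(\theta^*,y^*)\in\{0,1\}\times\mathsf Y$. Write $\int^*$ for the sum over compatible transcripts with output $(\theta^*,y^*)$, averaged over the seed. For a transcript with path values $u_0,\dots,u_k=y^*$, put
\[
w:=\frac{f_\theta(u_0)}{f_{\theta^*}(y^*)}\prod_{j=1}^k\frac{f_{t_j}(u_j)}{f_{t_j}(u_{j-1})}.
\]
In the reference environment the output has law $\pi$. Given that it equals $(\theta^*,y^*)$, the transcript therefore has density
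\[
\frac{f_\theta(u_0)}{f_{\theta^*}(y^*)}\prod_{e\in\tau}R(e)=w\prod_{e\in\bar\tau}R(e)
\]
with respect to $\int^*$, where we used reversibility on the path. Since $K$ vanishes wherever $R$ does, it suffices to prove
\begin{equation}\label{eq:goal}
\int^*w\prod_{e\in\bar\tau}K(e)=1 .
\end{equation}

Let $\mathsf Z$ be the set of words over $\mathsf Y$ of length at most $2T+1$. Let $o(z)$ be the last letter of $z$, with $o(\emptyset):=y^*$ for the empty word. Put $C:=\sup_{t,y,y'}f_t(y)/f_t(y')$. For $0<\delta<1/C$, let $\nu(z):=\delta^{-|z|}$, where $|z|$ is the length. For $|z|\le2T$ and $y\in\mathsf Y$ define
\[
R^\delta_t(z,zy):=(1-C\delta)K_t(o(z),y),\qquad
R^\delta_t(zy,z):=\delta\,\frac{f_t(o(z))}{f_t(y)}\,R^\delta_t(z,zy),
\]
and put the remaining mass of each row on the diagonal. These are Markov kernels, reversible with respect to $f_t(o(z))\nu(z)$, so we have an environment. Invariance at $(\theta^*,\emptyset)$ reads
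\begin{equation}\label{eq:inv}
\sum_{\theta,z}\frac{f_\theta(o(z))}{f_{\theta^*}(y^*)}\,\delta^{-|z|}\,\P^\delta\{\text{output }(\theta^*,\emptyset)\mid\text{input }(\theta,z)\}=1 .
\end{equation}

A run which contributes to \eqref{eq:inv} has $|z|\le T$ and only visits words of length at most $2T$. At such a word, a call fails to append a letter with probability $C\delta$. The path must contain at least $|z|$ calls which delete a letter. As $\delta\to0$, the only runs whose contribution does not vanish are therefore those in which the path consists of exactly $|z|$ deletions and every other call appends a letter. For each seed, the remaining runs are bounded in number and contribute $O(\delta)$, uniformly in the seed.

Each compatible transcript with output $(\theta^*,y^*)$ corresponds to exactly one surviving run, namely the one whose input is the word $z=u_{k-1}u_{k-2}\cdots u_0$. In this run the $j$th call on the path has probability
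\[
\delta(1-C\delta)\frac{f_{t_j}(u_j)}{f_{t_j}(u_{j-1})}K(\bar e_j),
\]
and any other call $e$ has probability $(1-C\delta)K(e)$. Its contribution to \eqref{eq:inv} thus tends to $w\prod_{e\in\bar\tau}K(e)$. Bounded convergence gives \eqref{eq:goal}.
\end{proof}

\section{Auxiliary results for product models}

\subsection{Proof of Lemma \ref{lem:xi}}\label{app:xi}

\emph{The function $\Psi$.} Put $\varphi_t:=(I+M_t)h_t/L$, so that $\dot p_t(\varphi_t)=L$ by \eqref{eq:L}. Let $\mathcal H$ be the affine space of signed measures on $\mathsf S$ with total mass one. Since $t\mapsto p_t$ is a smooth embedding of $[0,1]$, there is a smooth function $\mathsf t\colon\mathcal H\to\mathbb R$ with $\mathsf t(p_t)=t$. Extend $p_t$ and $\varphi_t$ smoothly to $t\in\mathbb R$, and define
\[
U(q):=L\,\mathsf t(q)+(q-p_{\mathsf t(q)})(\varphi_{\mathsf t(q)}),\qquad\Psi(y):=d\,U(\hat p_y).
\]
Then $U(p_t)=tL$, which gives the estimate of $\Psi$ in (a). The differential of $U$ at $p_t$ is $\varphi_t+\{L-\dot p_t(\varphi_t)\}\,{\rm d}\mathsf t=\varphi_t$. So the function $q\mapsto U(q)-q(\varphi_t)$ is $O(\varepsilon)$-Lipschitz on the closed ball of radius $\varepsilon$ about $p_t$ in $\mathcal H$. Let $D_t(y)$ be $d$ times its value at the Euclidean projection of $\hat p_y$ onto this ball. Changing one coordinate of $y$ changes $D_t(y)$ by $O(\varepsilon)$, and
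\begin{equation}\label{eq:Psi}
\Psi(y)=d\,\hat p_y(\varphi_t)+D_t(y)\qquad\text{whenever $(t,y)$ is central.}
\end{equation}

\emph{The function $\xi$.} Let
\[
\psi_t:=\tfrac12\pi_t(D_t)+\sum_{n\ge0}(-1)^nR_t^n\{D_t-\pi_t(D_t)\},
\]
so that $(I+R_t)\psi_t=D_t$. Any two rows of $M_t^n$ are within $O(\rho_1^n)$ in total variation. Changing one coordinate of $y$ therefore changes $R_t^nD_t(y)$ by $O(\varepsilon\rho_1^n)$, and $\psi_t(y)$ by $O(\varepsilon)$. Define
\[
g_t(y):=\frac1L\sum_{i=1}^dh_t(y_i)+\psi_t(y),\qquad
\xi(t,y,y'):=\mathbb I\{(t,y)\text{ is central}\}\,\{g_t(y')-R_tg_t(y)\}.
\]
The function $\xi$ is bounded, measurable and centred. By \eqref{eq:Psi}, $(I+R_t)g_t(y)=\Psi(y)$ for central $(t,y)$. Hence \eqref{eq:LZ} holds when $(t,y)$ and $(t,y')$ are both central.

\emph{The moment generating function.} Let $(t,y)$ be central, and reveal the independent coordinates of $Y\sim R_t(y,\cdot)$ one at a time. The $i$th increment of the Doob martingale of $g_t(Y)$ is $\{h_t(Y_i)-M_th_t(y_i)\}/L+O(\varepsilon)$. It is bounded, and its conditional variance is $V_t(y_i)/L^2+O(\varepsilon)$. Its conditional moment generating function at $|\lambda|\le1$ is thus
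\[
\exp\big[\tfrac12\lambda^2\{V_t(y_i)/L^2+O(\varepsilon+|\lambda|)\}\big],
\]
with a deterministic bound on the error. We multiply these bounds over $i$ and use $\hat p_y(V_t)=L^2+O(\varepsilon)$. This completes the proof of (a).

\emph{Regular edges.} Call $(t,y,y')$ regular if $|\hat p_{y'}-\hat p_yM_t|\le c_0\varepsilon$, for a small constant $c_0>0$. By Hoeffding's inequality, a call produces an irregular edge with probability $O(e^{-c_1\varepsilon^2d})$ for some $c_1>0$. Since $\varepsilon^2d/\log(Nd)\to\infty$, this proves (b). Finally,
\[
(\hat p_y-p_t)(I-M_t^2)=(\hat p_y-\hat p_{y'}M_t)+(\hat p_{y'}-\hat p_yM_t)M_t ,
\]
and $I-M_t^2$ has a uniformly bounded inverse on measures of total mass zero. If $e$ and $\bar e$ are regular and $c_0$ is small enough, then $(t,y)$ is central. By symmetry so is $(t,y')$, and (c) follows. \qed

\subsection{Proof of Lemma \ref{lem:flow}}\label{app:flow}

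Put $\mu:=P(\cdot\mid G)$, $\mu':=P'(\cdot\mid G')$ and $C:=4/(1-\varrho)$. Consider the network with capacity $\mu(y)$ from a source to $y\in G$, capacity $C\gamma(y,y')$ from $y\in G$ to $y'\in G'$, and capacity $\mu'(y')$ from $y'$ to a sink. A flow of value one is the required coupling. By the max-flow min-cut theorem, such a flow exists if
\begin{equation}\label{eq:cut}
C\gamma(H\times H')\ge\mu(H)+\mu'(H')-1\qquad\text{for all }H\subset G,\ H'\subset G'.
\end{equation}
We may assume that the right side is positive and, by symmetry, that $\mu(H)\le\mu'(H')$. Put $H'':=G'\setminus H'$, $x:=P(H)$ and $x'':=P'(H'')$. Then
\[
x''\le\mu'(H'')\le\min\{\mu(H),1/2\}\le\min\{x/(1-\eta),1/2\}.
\]
The bound on the maximal correlation and the inequality $\sqrt{(1-x)(1-x'')}\le1-\sqrt{xx''}$ give
\[
\gamma(H\times H'')\le xx''+\varrho\sqrt{x(1-x)x''(1-x'')}\le\varrho\sqrt{xx''}+(1-\varrho)xx''.
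\]
Since $\gamma(H\times G')\ge(1-\eta)x$, we obtain
\[
\gamma(H\times H')\ge x\Big\{1-\eta-\frac\varrho{\sqrt{1-\eta}}-\frac{1-\varrho}2\Big\}.
\]
The bracket tends to $(1-\varrho)/2$ as $\eta\to0$. For $\eta$ small enough, depending only on $\varrho$, we therefore have $C\gamma(H\times H')\ge x/(1-\eta)\ge\mu(H)$, which implies \eqref{eq:cut}. \qed

\end{document}
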